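\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{Analytic First Integrals of the Boltzmann-Hamel Equations\\ for Dynamic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a lower bound on the number of dynamic optimal control equations that remain after all real analytic first integrals have been used. It applies to systems without potential whose cost is the square of a norm conserved by the free motion, and it is computed along a suitable closed orbit. Of the twelve equations for minimum-torque control of a rigid body, exactly $8$, $7$ or $5$ remain, according as the body is triaxial, axisymmetric or spherical. In particular, Riemannian cubics on $SO(3)$ are not analytically Liouville integrable. On a closed analytic surface, we prove that they are analytically Liouville integrable if and only if the surface is flat.
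\end{abstract}

\section{INTRODUCTION}

\subsection{Overview}

Quasi-velocities shorten the equations of optimal control. For a system with $n$ coordinates and $m$ nonholonomic constraints, Maruskin and Bloch \cite{MB} write the dynamic problem as $4n-2m$ first order equations, one for each boundary condition. The classical way to go further is to find first integrals. If $N$ independent integrals exist, then $4n-2m-N$ equations remain on a regular level set. In this paper we bound the savings that can be made in this way.

Some savings are known. For the spherical rigid body, the extremals are the Riemannian cubics of \cite{NHP} and \cite{CL}, and their equation can be integrated once. Noakes studied the resulting system in \cite{N04}, and showed in \cite{N06} how the attitude is recovered from it by quadrature. Cubics on the round two-sphere are reduced and studied numerically in \cite{BSCK}. Nonintegrable \emph{kinematic} problems have been found, see \cite{MSS} and \cite{KVL}. We know of no earlier proof of nonintegrability for the dynamic problems treated here.

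Our main tool is Theorem \ref{main}. It bounds $N$ in terms of the linearized free motion along one closed orbit of a certain kind. The obstruction comes from uniformly accelerated motion along the orbit, and takes the form of a derivative of order one half. The proof combines Poincar\'e's perturbation argument \cite{Kozlov} with Ziglin's lemma on leading terms \cite{Ziglin}. In two cases we supplement it with the differential Galois method of \cite{MR}. For real analytic integrals, the results are as follows.
\begin{itemize}
\item For every rigid body, the minimum-torque problem of \cite{MB} has no integral independent of the Hamiltonian and the Noether momenta. It is never Liouville integrable (Theorem \ref{body}).
\item The other dynamic example of \cite{MB}, the vertical rolling disc, has exactly four independent integrals that do not involve the contact point or the rolling angle (Theorem \ref{disc}).
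\item On a closed analytic surface, the minimum-acceleration problem is Liouville integrable only when the metric is flat (Theorem \ref{surf}). By contrast, the kinematic problem is the geodesic flow, which is integrable on ellipsoids and on surfaces of revolution.
\end{itemize}

\subsection{Conventions}

All data are real analytic. The configuration manifold $Q$ is connected, and the constraint distribution $D\subset TQ$ has rank $n-m\geq2$. The case $m=0$ is allowed. We put $d=\dim D=2n-m$. The phase space is $T^*D$, and the \emph{rest set} is the copy of $Q$ on which the velocity and all costates vanish.

An \emph{integral} is a real analytic function that is constant along solutions. It need only be defined on a connected neighborhood of the rest set. Functions are \emph{independent} if their differentials are independent on an open dense set, and $N$ is the largest number of independent integrals. The problem is \emph{integrable} if it has $d$ independent integrals in involution. Our sign convention is $\dot F=\{F,H\}$.

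\section{THE HAMILTONIAN AND ITS INTEGRALS}

This section separates speed from direction in the optimal control equations, and reduces the study of integrals to that of polynomials.

\subsection{Speed and Direction}

Let the Lagrangian be a kinetic energy, with no potential. The control force produces an arbitrary acceleration $w\in D_q$. The cost is $\frac12\int\|w\|^2\,dt$, for a Euclidean norm on the fibers of $D$. We assume throughout that
\begin{equation}\label{hyp}
\text{the norm $\|u\|$ of the velocity is constant along every free motion.}
\end{equation}
This always holds for the kinetic energy norm. It also holds in both dynamic examples of \cite{MB}. For the rigid body $\|u\|$ is the length of the angular momentum, and for the vertical disc the free quasi-velocities are constant.

Let $C$ be the cost integrand in quasi-velocities $u^A$, and put $p_A=\pa C/\pa\dot u^A$. The variables $\kappa_A=\pa C/\pa u^A-\dot p_A$ and the multipliers $\mu_\sigma$ of \cite{MB} are the components of the costate of $q$ in the quasi-basis, and $p_A$ is the costate of $u^A$. In these variables the $4n-2m$ equations are Hamilton's equations on $T^*D$ (compare \cite{Colombo}). The Hamiltonian is the pairing of the costate with the free vector field, plus $\frac12\|p\|_*^2$.

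Let $S\subset D$ be the unit sphere bundle. Write $u=ve$ with $v>0$ and $e\in S$. The free vector field is homogeneous in the velocity, so by \eqref{hyp} it equals $vY$ for a vector field $Y$ on $S$. If $a$ is the costate of $v$, then
\begin{equation}\label{polar}
H=\tfrac12a^2+v\,h_0+v^{-2}h_1 .
\end{equation}
Here $h_0$ and $h_1$ are the following functions of $\xi\in T^*S$:
\[
h_0=\langle\xi,Y\rangle,\qquad h_1=\tfrac12\sum_i\rho_i^2,\qquad \rho_i=\langle\xi,V_i\rangle ,
\]
where the $V_i$ form a local orthonormal frame tangent to the fibers of $S\to Q$.

\subsection{Polynomial Integrals}\label{poly}

A change in the unit of time acts by
\[
(q,u,p,\kappa,\mu)\mapsto(q,\varrho u,\varrho^2p,\varrho^3\kappa,\varrho^3\mu),
\]
and it takes orbits to orbits. Compose an integral with this map and expand in powers of $\varrho$. Each coefficient is an integral that is polynomial in $(u,p,\kappa,\mu)$ and analytic in $q$. Now expand the wedge product of the differentials of $N$ independent integrals. Some term is nonzero, so there are $N$ independent \emph{polynomial} integrals $F_1,\dots,F_N$.

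By maximality, the differential of any integral lies in the span of the $dF_i$ at generic points. If the problem is integrable, this span contains a $d$-dimensional subspace on which the Poisson tensor vanishes. Hence
\begin{equation}\label{rank}
\operatorname{rank}\big(\{F_i,F_j\}\big)\leq2(N-d).
\end{equation}
By analyticity this holds on all of $T^*D$. It also holds for any collection of polynomials in the $F_i$.

\section{THE LOWER BOUND}

In this section we attach a Lie algebra to a closed orbit and show that its size limits $N$. We then apply the result to orbits with diagonalizable return map, and to surfaces.

\subsection{Theory}

\begin{definition}
A \emph{test orbit} is a periodic orbit $\Gamma\subset T^*S$ of the Hamiltonian $h_0$ on which $h_0=1$ and $h_1=0$.
\end{definition}

A test orbit projects to a closed free motion. We shall see that closed geodesics and steady rotations of a rigid body provide examples.

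Let $T$ be a period of $\Gamma$. Choose a transversal to $\Gamma$ inside $\{h_0=1\}$, with coordinates $z\in W=\R^{2d-4}$ centered on $\Gamma$. Denote by $(s,c,z)$ the covector obtained by following the flow of $h_0$ from $z$ for time $s$, and then multiplying by $c>0$. In these coordinates
\[
h_0=c,\qquad \{s,c\}=1,\qquad \{z,c\}=0 .
\]
The brackets $\{z_i,z_j\}$ and $\{s,z_i\}$ are $c^{-1}$ times functions of $z$. The values of $\{z_i,z_j\}$ on $\Gamma$ define a constant nondegenerate bracket $\{\,,\}_W$ on $W$. If two functions vanish for $z=0$, their bracket on $\Gamma$ is the $W$-bracket of their linear parts.

Since $h_1\geq0$ vanishes on $\Gamma$, we have
\[
h_1=c^2\big(G(s)(z)+O(|z|^3)\big)
\]
for a quadratic form $G(s)$ on $W$. If $P$ is the linearized return map, then $G(s+T)=G(s)\circ P$. Floquet's theorem and Fourier expansion give
\begin{equation}\label{floq}
G(s)=\sum_\nu e^{\nu s}G_\nu(s).
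\end{equation}
The exponents $\nu\in\C$ lie in finitely many classes modulo $2\pi i/T$, and the $G_\nu$ are polynomials in $s$ of bounded degree. Expansions of this kind are unique and may be differentiated term by term. For $\nu\neq0$ put
\begin{equation}\label{half}
\widehat G_\nu=\Big(1+\frac{\pa_s}{\nu}\Big)^{1/2}G_\nu\Big|_{s=0}
=G_\nu(0)+\frac{G_\nu'(0)}{2\nu}-\frac{G_\nu''(0)}{8\nu^2}+\cdots ,
\end{equation}
which is a finite sum.

\begin{definition}
Let $\mathfrak g$ be the complex Lie algebra generated by the quadratic forms $\widehat G_\nu$, $\nu\neq0$, under $\{\,,\}_W$. The \emph{rank} $r$ of $\Gamma$ is the largest number of independent functions in $\mathfrak g$.
\end{definition}

To relate $\mathfrak g$ to the integrals, replace $(c,z)$ by $(\ve c,\ve z)$. The vector field of \eqref{polar} becomes
\begin{equation}\label{scaled}
\mathcal D+\ve c\,\big(-\pa_a+v^{-2}\{\,\cdot\,,G(s)\}_W\big)+O(\ve^2),
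\qquad \mathcal D=a\,\pa_v+v\,\pa_s .
\end{equation}
Let $\mathcal A$ be the algebra of those polynomials in $\ve^{\pm1}$ and the rescaled $F_i$ that have no pole at $\ve=0$. Each $\Phi=\Phi_0+\ve\Phi_1+\cdots$ in $\mathcal A$ is annihilated by \eqref{scaled}. Its coefficients are polynomials in $v^{\pm1},a,c,z$ that depend analytically on $s\in\R$. We proceed in four steps.

\medskip\noindent\emph{Step 1: the leading term.}
Write $\Phi_0=\sum_j\varphi_jv^j$. The equation $\mathcal D\Phi_0=0$ reads
\[
aj\,\varphi_j+\pa_s\varphi_{j-2}=0 .
\]
Working upward from the lowest power, we find that $\varphi_j=0$ when $j$ is negative or odd. The other coefficients are determined by $f=\varphi_0$. Since the sum is finite, $f$ is a polynomial in $s$, and
\begin{equation}\label{lead}
\Phi_0=\sum_{j\geq0}\frac{(-\tau)^j}{j!}\,\pa_s^jf=f(s-\tau,a,c,z),\qquad \tau=\frac{v^2}{2a}.
\end{equation}
We call the polynomial $f$ the \emph{symbol} of $\Phi$.

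The coordinates $(s+T,c,z)$ and $(s+O(|z|),\,c,\,Pz+O(|z|^2))$ describe the same point of $T^*S$. Rescaling and letting $\ve\to0$ gives
\begin{equation}\label{per}
f(s+T,a,c,z)=f(s,a,c,Pz).
\end{equation}

\medskip\noindent\emph{Step 2: independent symbols.}
This step is Ziglin's argument. Begin with the rescaled $F_i$, and call them $\Phi^1,\dots,\Phi^N$. The form $d\Phi^1\wedge\dots\wedge d\Phi^N$ vanishes to a finite order in $\ve$.

Suppose the symbols $f_1,\dots,f_N$ are dependent. As they are polynomials, they satisfy a polynomial relation $\mathcal R(f_1,\dots,f_N)=0$, which we take of least degree. Then $(\pa_i\mathcal R)(f_1,\dots,f_N)\neq0$ for some $i$. Replace $\Phi^i$ by $\ve^{-1}\mathcal R(\Phi^1,\dots,\Phi^N)\in\mathcal A$. This lowers the order of the wedge product by one. The order cannot become negative, so after finitely many replacements the symbols are independent.

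Their restrictions to $s=0$ are then independent as well. Indeed, by \eqref{per}, a polynomial relation that holds at $s=0$ holds at every multiple of $T$, and therefore for all $s$.

\medskip\noindent\emph{Step 3: the obstruction.}
The terms of order $\ve$ give
\[
\mathcal D\Phi_1=c\,\pa_a\Phi_0-\frac{c}{2a\tau}\{\Phi_0,G(s)\}_W .
\]
The right side is even in $v$, and $\pa_a\Phi_0$ is polynomial in $s$ and $\tau$. Write the odd part of $\Phi_1$ as a finite sum $v^{-1}\sum_j\psi_j\tau^j$, with $\psi_j$ independent of $v$. We have
\[
\mathcal D(v^{-1}\psi_j\tau^j)=(\pa_s\psi_j)\,\tau^j+(j-\tfrac12)\psi_j\,\tau^{j-1}.
\]
Compare coefficients of $\tau^{j-1}$. This shows that $\psi_j=0$ for $j<0$, and that for $j\geq0$
\[
\pa_s\psi_{j-1}+(j-\tfrac12)\psi_j
=-\frac{c}{2a}\,\frac{(-1)^j}{j!}\,\{\pa_s^jf,G\}_W+(\text{a polynomial in }s).
\]
Only finitely many of these equations are nontrivial. Put $b_j=j!\binom{1/2}{j}$, so that $b_{j+1}=(\frac12-j)b_j$. Apply $b_j\pa_s^{L-j}$ to the $j$-th equation and add. For a large integer $L$, the left sides cancel and the polynomials disappear. What remains is
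\begin{equation}\label{ode}
\sum_j(-1)^j\binom{1/2}{j}\,\pa_s^{L-j}\{\pa_s^jf,G\}_W=0 .
\end{equation}

Insert \eqref{floq} and take the coefficient of $e^{\nu s}$, where $\nu\neq0$. Write $\pa_s=\pa_1+\pa_2$, with $\pa_1$ acting on $f$ and $\pa_2$ on $G_\nu$. These operators commute and are nilpotent. The operator that \eqref{ode} applies to $\{f,G_\nu\}_W$ is therefore
\[
(\nu+\pa_s)^L\Big(1-\frac{\pa_1}{\nu+\pa_s}\Big)^{1/2}
=\nu^L\Big(1+\frac{\pa_s}{\nu}\Big)^{L-1/2}\Big(1+\frac{\pa_2}{\nu}\Big)^{1/2}.
\]
The factor involving $\pa_s$ is invertible on polynomials. Removing it and setting $s=0$, we obtain $\{f|_{s=0},\widehat G_\nu\}_W=0$. By the Jacobi identity, $f|_{s=0}$ commutes with all of $\mathfrak g$.

\medskip\noindent\emph{Step 4: the count.}
Take the symbols from Step 2, set $s=0$, and fix a generic $(a,c,z)$. The differentials $d_zf_i$ span a subspace $U\subset W^*\otimes\C$ with $\dim U\geq N-2$. By Step 3, its symplectic complement $U^\perp$ contains the differential of every element of $\mathfrak g$. Hence
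\[
r\leq(2d-4)-(N-2).
\]

Now suppose that the problem is integrable. After rescaling, the brackets $\{z_i,z_j\}$ are of size $\ve^{-3}$, and all other coordinate brackets are $O(\ve^{-2})$. Thus $\ve^3c\,\{\Phi^i,\Phi^j\}$ tends to $\{f_i,f_j\}_W$, evaluated at $s-\tau$. By \eqref{rank}, the symplectic form restricted to $U$ has rank at most
\[
2(N-d)\leq2\dim U-\dim W .
\]
Its kernel $U\cap U^\perp$ then has dimension at least $\dim W-\dim U=\dim U^\perp$. So $U^\perp$ is isotropic, and any two elements of $\mathfrak g$ commute. The four steps together prove:

\begin{theorem}\label{main}
Consider an analytic system without potential whose cost satisfies \eqref{hyp}, and suppose it has a test orbit of rank $r$. Then
\[
4n-2m-N\;\geq\;r+2 .
\]
If two of the forms $\widehat G_\nu$ fail to commute, the dynamic optimal control problem is not integrable.
\end{theorem}

\subsection{Diagonalizable Return Maps}

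Suppose that every $G_\nu$ is independent of $s$, as happens when $P$ is diagonalizable over $\C$. Then $\widehat G_\nu=G_\nu$, so $\mathfrak g$ contains $G'(0)$ and $G''(0)$. We show that these two forms never commute.

Let a prime denote the derivative along the flow of $h_0$, so that $\rho_i'=\langle\xi,[Y,V_i]\rangle$. On $\Gamma$ we have $\rho_i=\rho_i'=0$. The fields $Y$, $[V_i,Y]$ and $[V_i,[V_j,Y]]$ project to the vectors $e$, $V_ie$ and $V_iV_je$ of $D_q$. It follows that on $\Gamma$ the covector $\xi$ is pulled back from $Q$, and acts on $D_q$ as the inner product with $e$. On the unit sphere $\langle V_iV_je,e\rangle=-\delta_{ij}$. Hence, on $\Gamma$,
\[
\{\rho_i,\rho_j\}=0,\qquad \{\rho_i,\rho_j'\}=\pm\delta_{ij},
\]
with one common sign.

Use the same letters for the linear parts on $W$. The forms $\rho_i,\rho_i'$ are then linearly independent, and
\[
G'=\sum_i\rho_i\rho_i',\qquad G''=\sum_i\big(\rho_i'^2+\rho_i\rho_i''\big).
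\]
On the subspace where all $\rho_i$ vanish, $\{G',G''\}_W=\pm2\sum_i\rho_i'^2$. This is not zero.

Consider in particular the case $m=0$ with the kinetic energy norm. The extremals are Riemannian cubics, and $Y$ is the geodesic field. The contact form $\vartheta$ of $S$ is invariant under $Y$, equals $1$ on $Y$, and vanishes on the fibers. Its values along a closed geodesic therefore form a test orbit. Through $d\vartheta$, the restriction of $\xi$ to $\ker\vartheta$ corresponds to a normal Jacobi field, whose components are the $\pm\rho_i$. Thus $G(s)$ is half the squared length of a normal Jacobi field. It follows that the $G_\nu$ are constant whenever the linearized Poincar\'e map of the geodesic is diagonalizable.

\begin{corollary}\label{diag}
Under the assumptions of Theorem \ref{main}, the problem is not integrable if the linearized return map of some test orbit is diagonalizable over $\C$. Riemannian cubics are not integrable on an analytic manifold of dimension at least two that has a closed geodesic with diagonalizable linearized Poincar\'e map.
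\end{corollary}

For a nonholonomic example, take a spherical body subject to the constraint $\omega_3=0$, with cost $\frac12\int|\dot\omega|^2dt$. Free motions have constant $\omega$, so the flow of $Y$ has period $2\pi$, and so does that of $h_0=\kappa\cdot e$. The conditions $\kappa=e=(1,0,0)$ and $\rho_1=0$ define a test orbit with $P=\mathrm{id}$. The ten equations of this problem are therefore not integrable.

\subsection{Riemannian Cubics on Closed Surfaces}

Let $Q$ be a closed surface with Gauss curvature $K$, and suppose that its cubics are integrable. We claim that $K$ vanishes along every closed geodesic.

Along such a geodesic $G=\frac12\rho^2$, where $\rho''+K\rho=0$. By Corollary \ref{diag}, the monodromy of this equation is a Jordan block. After doubling the period if necessary, there are real solutions $y$ and $sy+w$ with $y$ and $w$ periodic. Their Wronskian is a nonzero constant:
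\begin{equation}\label{wr}
y^2+yw'-y'w=C_0 .
\end{equation}
Write $\rho=\xi_1y+\xi_2(sy+w)$, where $\xi_1,\xi_2$ are linear forms on $W$ with nonzero bracket. Let $A_\nu$ and $B_\nu$ be the Fourier coefficients of $y^2$ and $yw$. By \eqref{half},
\[
2\widehat G_\nu=A_\nu\,\xi_1^2+2\Big(B_\nu+\frac{A_\nu}{2\nu}\Big)\xi_1\xi_2+(\cdots)\,\xi_2^2 .
\]

Suppose that $y$ is not constant, so that $A_\nu\neq0$ for some $\nu\neq0$. The forms $\widehat G_\nu$ commute by Theorem \ref{main}, and commuting quadratic forms in two conjugate variables are proportional. So there is one constant $\alpha\in\C$ with $B_\nu+A_\nu/(2\nu)=\alpha A_\nu$ for all $\nu\neq0$. Replace $w$ by $w-\alpha y$, which does not affect \eqref{wr}. Then $(yw)'+\frac12y^2$ is constant. Eliminate $yw'$ by \eqref{wr}, and evaluate the constant where $y^2$ takes its maximum value $y_*^2$. The result is
\begin{equation}\label{yw}
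4y'w=y^2-y_*^2 .
\end{equation}

If $y$ had no zero, \eqref{yw} would show that the minimum of $y^2$ is also $y_*^2$. So $y$ has a zero. At that point \eqref{wr} and \eqref{yw} give $C_0=y_*^2/4$ and $w\neq0$. Substituting back into \eqref{wr} gives $w'=-\frac34y$. Together with \eqref{yw}, this implies that
\[
(y_*^2-y^2)^3\,w^2
\]
has derivative zero. But this function vanishes at the maximum of $y^2$ and is nonzero at a zero of $y$. The contradiction shows that $y$ is constant, and so $K=0$ along the geodesic.

Every closed Riemannian surface has infinitely many geometrically distinct closed geodesics. For the sphere, and hence the projective plane, this is the theorem of Bangert \cite{Bangert} and Franks \cite{Franks}. For the other surfaces it follows by minimizing length in free homotopy classes. The lengths of these geodesics are bounded below, and any two meet in a finite set, so their union has infinite length. The zero set of a nonzero analytic function on a closed surface has finite length. Therefore $K\equiv0$.

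Conversely, on a flat torus the equations are $x_i^{(4)}=0$ for $i=1,2$. They have the four independent commuting integrals $\dddot x_i^{\,2}$ and $\frac12\ddot x_i^{\,2}-\dot x_i\dddot x_i$. If $x_1$ runs along the glide axis, these also descend to a flat Klein bottle. This settles the case of surfaces:

\begin{theorem}\label{surf}
The equations of Riemannian cubics on a closed connected analytic surface have four independent real analytic integrals in involution if and only if the metric is flat.
\end{theorem}

\section{THE RIGID BODY AND THE ROLLING DISC}

We now turn to the two dynamic examples of \cite{MB}. Theorem \ref{main} will be sharp for triaxial and spherical bodies. The axisymmetric body and the disc need a second argument.

\subsection{The Known Integrals of the Rigid Body}

Let $R\in SO(3)$ be the attitude, $\Pi$ the body angular momentum, and $M$ the control torque. Let $J=\operatorname{diag}(J_1,J_2,J_3)$ be the inverse of the inertia tensor. For the cost $\frac12\int|M|^2dt$, the costate of $\Pi$ is $M$, and
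\[
H=\tfrac12|M|^2+M\cdot(\Pi\times J\Pi)+\kappa\cdot J\Pi .
\]
There are three kinematic equations for $R$, with angular velocity $\omega=J\Pi$. The other nine are\footnote{We compute $\kappa$ from its definition. In the component formulas of \cite{MB}, the coefficients of the quasi-jerks should be the squares of the moments of inertia.}
\begin{equation}\label{rb}
\dot\Pi=\Pi\times\omega+M,\qquad
\dot M=M\times\omega-J(\kappa+M\times\Pi),\qquad
\dot\kappa=\kappa\times\omega .
\end{equation}
The function $H$ and the three components of $R\kappa$ are integrals. The vector $\Lambda=\kappa+M\times\Pi$ satisfies
\[
\dot\Lambda=\Lambda\times J\Pi-J\Lambda\times\Pi .
\]
So $\Lambda_3$ is an integral when $J_1=J_2$, and all of $\Lambda$ is conserved when the body is spherical.

These integrals are independent. Varying $R$ changes only the direction of $R\kappa$. For fixed $\kappa$, the map $(\Pi,M)\mapsto\Lambda$ is generically a submersion. Finally, $(\Pi,M)\mapsto(\varrho\Pi,M/\varrho)$ changes $H$ and fixes the others. Hence $N\geq4$, $5$ or $7$ for a triaxial, axisymmetric or spherical body.

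\subsection{Triaxial and Spherical Bodies}

Choose the unit of mass so that $J_3=1$. Put $\Pi=ve$ and $M=ae+p/v$, with $|e|=1$ and $p\perp e$. Then \eqref{polar} holds with
\[
h_0=\kappa\cdot Je+p\cdot(e\times Je),\qquad h_1=\tfrac12|p|^2 .
\]
Steady rotation with $e=\kappa=(0,0,1)$ and $p=0$ is a test orbit.

Let $x,p,k\in\R^2$ be the first two components of $e,p,\kappa$. Put
\[
E=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
J_\perp=\operatorname{diag}(J_1,J_2),\qquad \Omega=E(1-J_\perp).
\]
The linearized flow of $h_0$ is
\[
x'=\Omega x,\qquad k'=E(k-J_\perp x),\qquad p'=(1-J_\perp)Ep+x-J_\perp k .
\]
The nonzero $W$-brackets are $\{x_i,p_j\}=\delta_{ij}$ and $\{k_i,k_j\}=-E_{ij}$.

In the variables $b=k-x$ and $y=Ep+b$, the equations become $b'=Eb$ and $y'=\Omega(y+x)$. Consequently
\begin{equation}\label{Gbody}
G(s)=\tfrac12\,\big|e^{s\Omega}(y+s\Omega x)-e^{sE}b\big|^2 .
\end{equation}
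The components of $b$ commute with those of $x$ and $y$. For all scalars $\alpha,\beta$ we have
\begin{equation}\label{br}
\{b_i,b_j\}=-E_{ij},\qquad
\{(y+\alpha x)_i,(y+\beta x)_j\}=(1-\alpha-\beta)E_{ij}.
\end{equation}
Let $b_\pm$ be the coordinates of $b$ along the eigenvectors $(1,\pm i)$ of $E$.

\medskip\noindent\emph{Three distinct moments.}
Take the third axis to be the middle one. Then $\Omega$ has real eigenvalues $\pm\lambda\neq0$. Let $\ell_\pm(\alpha)$ be the coordinates of $y+\alpha x$ along the corresponding real eigenvectors.

The exponents $\pm\lambda\pm i$ in \eqref{Gbody} come only from the cross term. Their coefficients are nonzero, since a nonzero real vector has nonzero dot product with $(1,\pm i)$. By \eqref{half}, $\mathfrak g$ contains
\[
b_+\ell_+(\alpha),\quad b_+\ell_-(\bar\alpha),\quad
b_-\ell_+(\bar\alpha),\quad b_-\ell_-(\alpha),
\qquad\text{where}\quad \alpha=\frac{\lambda}{2(\lambda+i)} .
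\]
Now $1-\alpha-\bar\alpha=1/(1+\lambda^2)\neq0$. By \eqref{br}, the bracket of the first two forms is a nonzero multiple of $b_+^2$. In the same way the last two give $b_-^2$.

Bracketing $b_+^2$ with the last two forms gives $b_+\ell_+(\bar\alpha)$ and $b_+\ell_-(\alpha)$. Since $\alpha\neq\bar\alpha$, it follows that $\mathfrak g$ contains
\[
b_+^2,\quad b_-^2,\quad b_+x_1,\quad b_+x_2,\quad b_+y_1,\quad b_+y_2 .
\]
So $r\geq6$ and $\mathfrak g$ is not abelian. By Theorem \ref{main}, $N\leq4$ and the problem is not integrable.

\medskip\noindent\emph{Two or three equal moments.}
Let $J_1=J_2=\gamma>0$, so that $\Omega=(1-\gamma)E$. The only nonzero exponents in \eqref{Gbody} are $\pm i\gamma$. The corresponding forms \eqref{half} are nonzero multiples of $b_+\ell_-$ and $b_-\ell_+$. Here $\ell_\pm$ are the coordinates of $y+\alpha x$ along $(1,\pm i)$, and $\alpha=(\gamma-1)/(2\gamma)$.

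Since $1-2\alpha=1/\gamma\neq0$, the bracket of these two forms is
\[
c_1b_+b_-+c_2\ell_+\ell_-,\qquad c_1c_2\neq0 .
\]
The three forms are independent, so $r\geq3$. Thus $N\leq7$, and again the problem is not integrable. This determines $N$ for the sphere.

\subsection{Axisymmetric Bodies}\label{axi}

To sharpen the last bound when $\gamma\neq1$, we recall the counting argument of \cite{Ziglin} and \cite{MR}. Let $\zeta(t)$ be a solution of an analytic system of $n_0$ equations, lying on an invariant submanifold $Z$. Let $\mathbb K$ be a differential field of functions of $t$ that contains the coefficients of the linearized equations. Suppose we have $N$ independent integrals with the following property: every derivative of every polynomial in them belongs to $\mathbb K$ when evaluated on $\zeta$, and vanishes on $Z$ if it vanishes on $\zeta$.

Ziglin's lemma provides $N$ polynomials in these integrals whose lowest Taylor terms at a given point of $\zeta$ are independent. The flow carries these terms along $\zeta$. They become polynomial integrals of the linearized equations, with coefficients in $\mathbb K$. They depend only on the directions normal to $Z$, because all lower derivatives vanish on $Z$. They are therefore invariants of the differential Galois group acting on the normal space. If this group has an orbit of dimension $r_0$, then
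\begin{equation}\label{gal}
n_0-N\geq\dim Z+r_0 .
\end{equation}

We also use two standard facts \cite{PS}. The Galois group over $\C(t)$ of a monic equation with polynomial coefficients is connected. It contains the exponential torus and the formal monodromy at infinity.

Return now to the body. The equations are invariant under $R\mapsto gR$, so convolving an integral with a polynomial function of $g\in SO(3)$ gives another integral. Such convolutions are polynomial in $R$, and they approximate the given integral in $C^1$ on compact sets. By \S\ref{poly}, we may thus take $N$ independent integrals that are polynomial in $R,\Pi,M,\kappa$.

Consider the solution in which $\Pi,M,\kappa$ lie along the third axis, with components $t^2,\,2t,\,-2$, and $R$ turns through the angle $t^3/3$. Its Zariski closure is the surface $Z$ on which $t$ and the angle vary independently. We take $\mathbb K=\C(t,e^{it^3/3})$. The first two components of \eqref{rb} linearize to the closed Hamiltonian system
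\[
\dot\Pi=(1-\gamma)t^2E\Pi+M,\qquad
\dot M=(1-\gamma)t^2EM-\gamma\kappa,\qquad
\dot\kappa=t^2E\kappa+2\gamma E\Pi .
\]
The two eigenspaces of $E$ are Lagrangian, so they split this system into two mutually dual systems of order three. On the eigenspace $E=i$, substitute $\Pi=e^{i(1-\gamma)t^3/3}y$. The resulting equation and its adjoint are
\begin{equation}\label{third}
(\pa_t-i\gamma t^2)\,\pa_t^2y=-2i\gamma^2y,\qquad
\pa_t^2\,(\pa_t+i\gamma t^2)\,\tilde y=2i\gamma^2\tilde y .
\end{equation}

If the first equation were reducible, one of the two would have a solution with rational logarithmic derivative. Such a solution is entire, so it has the form $Ae^B$ with $A$ and $B$ polynomials. There are two cases.
\begin{itemize}
\item If $B$ is not constant, the operator on the left either raises the degree of $A$ by at least two or annihilates the solution. This is impossible.
\item If $B$ is constant, the leading coefficients give $2\gamma=j(j-1)$ for an integer $j$.
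\end{itemize}
The moments of a rigid body satisfy the triangle inequalities, so $\gamma=I_3/I_1\leq2$. The second case is therefore excluded when $\gamma\neq1$.

The Galois group of the first equation in \eqref{third} is thus a connected irreducible subgroup of $GL_3$. Up to scalars, it is $SL_3$ or $SO_3$. The formal solutions at infinity have exponential parts $1$, $1$ and $e^{i\gamma t^3/3}$. So the group contains every matrix $\operatorname{diag}(1,1,*)$, and this rules out $SO_3$.

Adjoining exponentials to the base field is an abelian extension, so the group still contains $SL_3$ afterward. Generic orbits of $SL_3$ on $\C^3\oplus(\C^3)^*$ have dimension five. Then \eqref{gal} gives $12-N\geq2+5$. All three types of body are now accounted for:

\begin{theorem}\label{body}
Let the principal moments of inertia be positive and satisfy the weak triangle inequalities. For the twelve equations of minimum-torque control, the number $N$ of independent real analytic integrals is as follows.
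\[
\begin{array}{l|c|l|c}
\text{Body}&N&\text{Independent integrals}&\text{Equations remaining}\\ \hline
\text{three distinct moments}&4&H,\ R\kappa&8\\
\text{exactly two equal moments}&5&H,\ R\kappa,\ \Lambda_3&7\\
\text{three equal moments}&7&H,\ R\kappa,\ \Lambda&5
\end{array}
\]
In no case are there six independent real analytic integrals in involution.
\end{theorem}

\subsection{The Vertical Rolling Disc}

The dynamic optimal control equations obtained in \cite{MB} for the vertical disc are
\begin{equation}\label{vd}
\theta^{(4)}=\tfrac49(\mu_1\sin\phi-\mu_2\cos\phi)\,\dot\phi,\qquad
\phi^{(4)}=-16(\mu_1\sin\phi-\mu_2\cos\phi)\,\dot\theta,\qquad
\dot\mu_1=\dot\mu_2=0 .
\end{equation}
These form a first order system in the nine variables $\dot\theta,\ddot\theta,\dddot\theta,\phi,\dot\phi,\ddot\phi,\dddot\phi,\mu_1,\mu_2$. The rolling angle $\theta$ and the contact point follow by three quadratures. Four independent integrals are $\mu_1$, $\mu_2$ and
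\[
\tfrac94\dddot\theta+\mu_1\cos\phi+\mu_2\sin\phi,\qquad
\tfrac94\big(\tfrac12\ddot\theta^2-\dot\theta\,\dddot\theta\big)
+\tfrac1{16}\big(\tfrac12\ddot\phi^2-\dot\phi\,\dddot\phi\big).
\]

As in \S\ref{poly}, it is enough to count integrals that are polynomial in every variable but $\phi$. Apply \eqref{gal} to the solution
\[
\phi=0,\qquad \dot\theta=t,\qquad \mu_1=-\tfrac1{16},\qquad \mu_2=0,
\]
with $Z$ the solution curve itself and $\mathbb K=\C(t)$. The combination $y=\delta\phi+16\,\delta\mu_2$ satisfies the self-adjoint equation $y^{(4)}=ty$.

The Galois group of this equation is $Sp_4$, see \cite{Katz}. For completeness, here is the reason. The exponential parts at infinity are $\exp(\frac45i^jt^{5/4})$ for $j=0,\dots,3$. They give a maximal torus of $Sp_4$. The formal monodromy permutes its four weight lines cyclically, so the group is irreducible. No proper connected subgroup of $Sp_4$ of maximal rank is irreducible.

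Since $Sp_4$ has an open orbit on $\C^4$, \eqref{gal} gives $9-N\geq1+4$. The four integrals above are therefore all there are:

\begin{theorem}\label{disc}
Every real analytic integral of the dynamic optimal control problem for the vertical rolling disc that does not involve the contact point or the rolling angle is functionally dependent on the four listed above. Exactly five of the nine equations \eqref{vd} remain.
\end{theorem}

\section{CONCLUSIONS}

We have bounded the number of dynamic optimal control equations that can be removed by real analytic first integrals. When there is no potential and the cost norm is conserved by the free motion, a test orbit of rank $r$ leaves at least $r+2$ of the $4n-2m$ equations in place (Theorem \ref{main}). The bound is attained by triaxial and spherical rigid bodies. For every rigid body, and for the nine essential equations of the vertical disc, the Hamiltonian and the Noether momenta give all the savings that analytic integrals can give (Theorems \ref{body} and \ref{disc}).

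These counts concern level sets of integrals. Symmetry may still turn some of the remaining equations into quadratures. We have not excluded integrals that are merely smooth, or that are singular at rest. We also do not know whether Theorem \ref{surf} holds in higher dimensions. By Corollary \ref{diag}, a curved manifold with integrable cubics could have no closed geodesic with diagonalizable linearized Poincar\'e map.

\begin{thebibliography}{99}

\bibitem{BSCK} P. Balseiro, T. J. Stuchi, A. Cabrera and J. Koiller, About simple variational splines from the Hamiltonian viewpoint, \emph{J. Geom. Mech.} 9 (2017).

\bibitem{Bangert} V. Bangert, On the existence of closed geodesics on two-spheres, \emph{Internat. J. Math.} 4 (1993).

\bibitem{Colombo} L. Colombo, A variational-geometric approach for the optimal control of nonholonomic systems, arXiv:1701.04766.

\bibitem{CL} P. Crouch and F. Silva Leite, The dynamic interpolation problem: on Riemannian manifolds, Lie groups, and symmetric spaces, \emph{J. Dynam. Control Systems} 1 (1995).

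\bibitem{Franks} J. Franks, Geodesics on $S^2$ and periodic points of annulus homeomorphisms, \emph{Invent. Math.} 108 (1992).

\bibitem{Katz} N. M. Katz, On the calculation of some differential Galois groups, \emph{Invent. Math.} 87 (1987).

\bibitem{Kozlov} V. V. Kozlov, \emph{Symmetries, Topology and Resonances in Hamiltonian Mechanics}, Springer, 1996.

\bibitem{KVL} B. Kruglikov, A. Vollmer and G. Lukes-Gerakopoulos, On integrability of certain rank 2 sub-Riemannian structures, arXiv:1507.03082.

\bibitem{MB} J. M. Maruskin and A. M. Bloch, The Boltzmann-Hamel equations for optimal control, arXiv:0707.0027.

\bibitem{MSS} R. Montgomery, M. Shapiro and A. Stolin, A nonintegrable sub-Riemannian geodesic flow on a Carnot group, \emph{J. Dynam. Control Systems} 3 (1997).

\bibitem{MR} J. J. Morales-Ruiz and J.-P. Ramis, Galoisian obstructions to integrability of Hamiltonian systems, \emph{Methods Appl. Anal.} 8 (2001).

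\bibitem{N04} L. Noakes, Non-null Lie quadratics in $E^3$, \emph{J. Math. Phys.} 45 (2004).

\bibitem{N06} L. Noakes, Duality and Riemannian cubics, \emph{Adv. Comput. Math.} 25 (2006).

\bibitem{NHP} L. Noakes, G. Heinzinger and B. Paden, Cubic splines on curved spaces, \emph{IMA J. Math. Control Inform.} 6 (1989).

\bibitem{PS} M. van der Put and M. F. Singer, \emph{Galois Theory of Linear Differential Equations}, Springer, 2003.

\bibitem{Ziglin} S. L. Ziglin, Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics I, \emph{Funct. Anal. Appl.} 16 (1982).

\end{thebibliography}

\end{document}
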